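# On the Speed of Convergence of Tabu Search Guided by the Order of Last Visits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanafi (*Journal of Heuristics*, 7, 47–58) proved that tabu search visits all $n$ solutions of a finite, symmetric and connected neighborhood structure if it moves to an unvisited neighbor when one exists, and to the least recently visited neighbor otherwise. We ask whether better choices can make this convergence fast. Consider any deterministic rule that prefers unvisited neighbors and sees only the current solution, its neighbors and the order of their last visits. We prove that such a rule either fails to converge or needs $\Omega(2^{n/7})$ iterations on some planar structures with at most three neighbors per solution. For Hanafi's algorithm, we construct structures whose complete exploration takes $2^{\Omega(n)}$ iterations for every initial solution and every sequence of choices among unvisited neighbors. We also lower the upper bound for this algorithm from order $2^n$ to $O(n2^{n/2})$, and to $O(1.62^n)$ for strongly connected structures without symmetry.

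**Key Words:** tabu search, convergence, recency memory, lower bound, graph

## 1. Introduction

Let $E$ be a set of $n\ge 2$ solutions, and consider the problem

$$(P)\qquad \text{Minimize } c(x) \text{ subject to } x\in E .$$

A neighborhood search for $(P)$ moves from the current solution $x$ to a member of a set $N(x)\subseteq E-\{x\}$. Tabu Search (TS) with complete memory forbids the solutions already visited, so it needs a default move when all neighbors are forbidden. Glover (1990) suggested returning to the neighbor visited longest ago. Hanafi (2000) called the resulting method Convergent Tabu Search (CTS), and proved that it explores all of $E$ when the neighborhood is symmetric and connected. He also observed on an example that a good order of selection among unvisited neighbors can remove all repetitions.

That proof gives no bound on the number of iterations. Glover and Hanafi (2002) obtained a bound of order $2^n$, which does not require symmetry. The same walk has been studied in distributed computing and robotics (Malpani et al., 2005). Li and Vetta (2010) and Cooper et al. (2011) showed that its analogue with memory on the edges can take exponential time. The closest result to ours is due to Akash et al. (2017), who exhibit a run of the vertex version with $\Omega(2^{n/9})$ steps on a planar graph of maximum degree three. From these three papers we take the idea of chaining small gadgets that turn the walk back more often than they let it through.

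These lower bounds concern a fixed default rule and an unfavorable order of selection. They leave two possible remedies open.

The first is to select well. The length of the best run is the robot crawler number of Bonato et al. (2015), which has been studied on trees, complete multipartite graphs and random graphs (see also Davidson and Ganesh, 2017). We know of no earlier superpolynomial lower bound for it. We show that it can be exponential (Theorem 1).

The second is to use the same memory differently. We show that Glover's default is the only deterministic default based on the order of the neighbors' last visits for which Hanafi's theorem holds with every selection criterion (Theorem 2). One could still design the default and the criterion together. Our principal result is that this does not help: every convergent deterministic rule that prefers unvisited neighbors, and uses only this local order as its memory, has an exponential worst case (Theorem 3). The proof builds traps for a given rule, as is done for finite automata on unmarked graphs (Fraigniaud et al., 2005). Here, however, the rule can recognize solutions and leaves a mark on each of them.

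Section 2 gives the definitions. Sections 3 and 4 treat the two remedies. Section 5 improves the upper and lower bounds on the worst case of the CTS algorithm itself.

## 2. Convergent tabu search and recency rules

Let $G_N$ be the graph with an arc from $x$ to each member of $N(x)$. We use Hanafi's two hypotheses.

**A1.** $x'\in N(x)$ if and only if $x\in N(x')$.

**A2.** $G_N$ is strongly connected.

Both are assumed until Section 5, so $G_N$ is a connected undirected graph. Of two visited solutions, the *older* is the one whose last visit came first.

**CTS algorithm**

*Step 0:* Start from any solution $x^1$, with $k=1$.

*Step 1:* If every member of $N(x^k)$ has been visited, let $x^{k+1}$ be the oldest one.

*Step 2:* Otherwise, let $x^{k+1}$ be any unvisited member of $N(x^k)$.

*Step 3:* Increase $k$ by one and return to *Step 1*.

An *execution* is any walk that obeys these steps. The choices in Steps 0 and 2 are unrestricted and may use full knowledge of $G_N$. The *running time* is the least $k$ such that $\{x^1,\dots,x^k\}=E$. We allow executions to continue after that time.

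To describe other uses of the same memory, fix an infinite set $U$ of possible solutions, with any objective function. An *instance* consists of a finite set $E\subset U$, a neighborhood structure on $E$ satisfying A1 and A2, and an initial solution.

A *recency rule* is a function that receives

- the current solution,
- the set of its unvisited neighbors, and
- the list of its visited neighbors, from oldest to newest,

and returns a neighbor, which must be unvisited if there is such a neighbor. The function is otherwise arbitrary. It may depend on the identities and costs of the solutions it receives, and it need not be computable. The rule is *convergent* if it visits every solution of every instance. For example, CTS with selection of the cheapest unvisited neighbor, ties being broken in a fixed way, is a convergent recency rule.

## 3. Slow convergence for every selection criterion

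A *gadget* is a connected induced subgraph $H$ of $G_N$ that does not contain the initial solution, and such that every edge leaving $H$ is a bridge. The bridge on the side of the initial solution is the *input*, and the others are the *outputs*.

A *call* of a bridge is a part of an execution that begins by crossing the bridge away from the initial solution and ends on first crossing it back. A call of $H$ is a call of its input. Only completed calls are counted.

Let $e$ be the outer end of the input. The *trace* of an execution on $H$ is obtained by deleting the calls of the outputs and replacing each stay on the input side by one visit to $e$. A term $v\in H$ of the trace is a *passage* through $v$. It may represent several visits to $v$, separated by calls of outputs.

**Lemma 1.** *Consider an execution up to the end of a call of $H$.*

i) *Its trace is an execution, starting at $e$, on the graph formed by $H$ and the leaf $e$.*

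ii) *Let $v$ carry an output, and let a passage through $v$ end with a move to an already visited vertex $w$. If this is the first passage through $v$, or if $w$ has been visited since the preceding one, then the passage contains a call of that output.*

**Proof:** i) Whenever the search is in $H$, the visited vertices of $H\cup\{e\}$ and their order are the same in the execution and in the trace. A neighbor that is unvisited or oldest remains so when other neighbors are removed.

ii) Otherwise, at the time of the move to $w$, the outer end of the output would be unvisited or older than $w$. The move would not be permitted. □

We use two gadgets.

- The gadget $\Theta$ has seven vertices. It consists of the three paths $a\,x\,b$, $a\,y\,b$ and $a\,u\,s\,v\,b$. Its input is at $s$, and each of $x,y$ may carry an output.
- The gadget $K$ has five vertices. It consists of the three paths $a\,x\,b$, $a\,y\,b$ and $a\,t\,b$. Its input is at $a$, and each of $x,y,t$ carries an output.

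*Table 1.* Traces of the calls, up to symmetry.

| Gadget | Call | Trace |
|---|---|---|
| $\Theta$, case A | every call | $s\,u\,a\,x\,b\,y\,a\,u\,s\,v\,b\,x\,a\,y\,b\,v\,s$ |
| $\Theta$, case B | first call | $s\,u\,a\,x\,b\,v\,s$ |
| $\Theta$, case B | every later call | $s\,u\,a\,y\,b\,x\,a\,u\,s\,v\,b\,y\,a\,x\,b\,v\,s$ |
| $K$ | first call | $a\,x\,b\,y\,a\,t\,b\,x\,a$ |
| $K$ | second call | $a\,y\,b\,t\,a\,x\,b\,y\,a$ |

**Lemma 2.** *In every execution:*

i) *The first $m$ calls of $\Theta$ contain at least $2m-2$ calls of each of its outputs.*

ii) *If $\Theta$ has two outputs and its first $m$ calls visit all seven vertices, then these calls contain at least two calls of one of the outputs.*

iii) *The first two calls of $K$ contain at least three calls of one of its outputs.*

**Proof:** By Lemma 1(i), we may compute the traces in the gadget with its input leaf.

Up to symmetry, the first call of $\Theta$ begins with $s\,u\,a\,x\,b$. The only remaining choice is between $y$ (case A) and $v$ (case B). All subsequent moves are forced, and are listed in Table 1. In case A, a call leaves the order $u,x,a,y,b,v,s,e$ from oldest to newest, and from this order Step 1 reproduces the same call. From the second call on, case B is the same with $x$ and $y$ exchanged.

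Lemma 1(ii) applies to every passage through $x$ or $y$ in these traces, except the very first passage through $x$. In case A, the outputs at $x$ and $y$ therefore receive at least $2m-1$ and $2m$ calls. In case B, each receives at least $2m-2$. This proves i). It also proves ii), because in case B the vertex $y$ is visited only if $m\ge2$.

In $K$, all choices are equivalent under permutations of $x,y,t$. Lemma 1(ii) applies to the three passages through $y$ in Table 1, which proves iii). □

A *chain of length $k$* consists of copies $\Theta_1,\dots,\Theta_k$ of $\Theta$, with the vertex $x$ of each copy joined to the vertex $s$ of the next. Its input is that of $\Theta_1$. It has $7k$ vertices, all of degree at most three.

**Lemma 3.** *The first three calls of a chain of length $k\ge1$ take more than $2^k$ iterations.*

**Proof:** Let $m_j$ be the number of calls of $\Theta_j$ during this period. Then $m_1=3$, and Lemma 2(i) gives $m_{j+1}-2\ge 2(m_j-2)$. Hence $m_k>2^{k-1}$. Each call of $\Theta_k$ takes at least seven iterations. □

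A chain alone does not defeat a well-informed search, which may explore it in fewer than three calls. The next construction forces three calls of some chain.

**Theorem 1.** *For every $k\ge1$ there is a planar neighborhood structure satisfying A1 and A2, with $n=126k+52$ solutions and at most four neighbors per solution, on which every execution of the CTS algorithm has running time greater than $2^k$.*

**Proof:** Build an *arm* from one copy of $\Theta$ with two outputs. Each of these outputs is the input of a copy of $K$. Each of the six outputs of the two copies of $K$ is the input of a chain of length $k$. An arm has $17+42k$ vertices. Join one new vertex to the vertex $s$ of the first gadget in each of three arms. The resulting graph has the stated size and degrees. It is planar because it consists of planar graphs joined by bridges.

Stop any execution at its running time. Some arm contains neither its first nor its last solution. All vertices of that arm have been visited, and every call begun in it has been completed. By Lemma 2(ii), one of its copies of $K$ has been called twice. By Lemma 2(iii), one of its chains has been called three times. Lemma 3 gives the result. □

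Each initial weighting in the model of Bonato et al. (2015) defines an execution. The robot crawler number of these graphs is therefore $2^{\Omega(n)}$.

## 4. Slow convergence for every recency rule

We begin with a converse to Hanafi's theorem. A *default* is a function that receives a solution and the list of its neighbors, all visited and ordered from oldest to newest, and returns one of them. In the constructions below, a *fresh* solution is a member of $U$ not otherwise used.

**Theorem 2.** *Replace Step 1 by a default $D$. If the resulting algorithm visits all solutions of every instance for all choices in Step 2, then $D$ always returns the oldest neighbor.*

**Proof:** Suppose that $D$ returns $o_j$, with $j>1$, for a solution $x$ and a list $(o_1,\dots,o_d)$. Take such a case with $d$ minimal. Join $x$ to all the $o_i$. With fresh solutions $z$ and $s$, add the paths $z\,s\,o_1\cdots o_{j-1}$ and $o_j\cdots o_d$. Step 2 permits the walk

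$$s,\ o_1,\dots,o_{j-1},\ x,\ o_j,\dots,o_d .$$

Each of $o_j,\dots,o_d$ has fewer than $d$ neighbors, so $D$ returns the oldest neighbor at these vertices. The search thus moves to $x$, where it sees the list $(o_1,\dots,o_d)$. It then repeats $o_j,\dots,o_d,x$ forever and never visits $z$. □

This proof controls Step 2. A recency rule makes those choices itself, and might steer away from the situations in which its default is unsafe. We must therefore build the traps from the rule's own choices.

For the rest of this section, $R$ is a convergent recency rule. A *launcher* is a path $s''\,s\,s'$ of three fresh solutions, named so that $R$, started at $s$ with neighbors $s'$ and $s''$, moves to $s'$. We say that it points in the direction of $s'$. An instance containing a launcher starts at $s$.

**Lemma 4.** *When $R$ enters a solution of degree two from one neighbor, it leaves by the other.*

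**Proof:** This holds by definition if the other neighbor is unvisited. Suppose that at $x$, with the list $(p,q)$, the rule returns $q$. Consider the path $s''\,s\,s'\,p\,x\,q$, which begins with a launcher. The search runs to $q$ and then alternates between $x$ and $q$. It never visits $s''$, a contradiction. □

A *star* is a solution $x$ together with three other solutions, its *ports*, taken as the neighbors of $x$. Let $\sigma(p)\ne p$ be the port that $R$ chooses at $x$ when $p$ is the only visited port. A *state* $(p,q,r)$ is an ordering of the ports, all visited, from oldest to newest. Let $\theta(p,q,r)$ be the port chosen in that state.

The state is *regular* if $\theta(p,q,r)=p$. The star is *turning* if $\sigma$ is a cyclic permutation and $\theta(p,q,r)=\sigma(r)$ in all six states.

**Lemma 5.** *A star that has an irregular state is turning.*

**Proof:** Let $(p,q,r)$ be an irregular state of a star with center $x$. In all instances built below, ports have degree at most two. By Lemma 4, the search crosses paths without turning back, and the order of the ports is the order in which they were last used to enter or leave the center. The following three cases cover all possibilities.

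*Case 1: $\sigma(p)=q$.* Join the vertex $s'$ of a launcher to $p$, leaving $s''$ as a leaf. If $\theta(p,q,r)=q$, join $q$ to $r$. The search runs through $p\,x\,q\,r\,x$ and then repeats $q\,r\,x$. If $\theta(p,q,r)=r$, make $q$ and $r$ leaves. The search runs through $p\,x\,q\,x\,r\,x$ and then repeats $r\,x$. In both instances $s''$ is never visited. So this case is impossible, for any star.

We now introduce two devices. A *siding* is a fresh star with center $y_2$ and ports $p_2,q_2,r_2$, named so that $\sigma(p_2)=q_2$. It is inserted in a path so as to be entered by $p_2$ and left by $q_2$. The first crossing leaves $r_2$ unvisited.

A *reflector* consists of a siding and another fresh star with center $y_1$ and ports $p_1,q_1,r_1$, where $\sigma(p_1)=q_1$, together with the edges $q_1p_2$ and $q_2r_1$. It is attached to the rest of the graph by an edge at $p_1$. By Case 1, the state $(p_1,q_1,r_1)$ is regular. The first call of a reflector is therefore

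$$p_1\,y_1\,q_1\,p_2\,y_2\,q_2\,r_1\,y_1\,p_1, \tag{1}$$

which leaves $r_2$ unvisited. Hence $R$ cannot run forever while crossing a siding only once, or calling a reflector only once.

*Case 2: $\sigma(r)=p$.* Attach a reflector to $p$.

If $\theta(p,q,r)=q$, join $q$ to $r$ by a path containing a launcher that points toward $r$. The search enters $x$ by $r$, leaves and returns by $p$, leaves by the unvisited port $q$, and enters by $r$. The state is now $(p,q,r)$, so the search circles through $q$ and $r$ forever.

If $\theta(p,q,r)=r$, make $q$ and $r$ leaves and start at $r$. From $x$, the search leaves and returns by $p$, and then by $q$. The state $(r,p,q)$ is regular by Case 1, so the search moves to $r$. It returns in state $(p,q,r)$ and alternates between $x$ and $r$ forever.

In both instances the reflector is called only once. So this case is also impossible.

*Case 3: $\sigma(p)=r$ and $\sigma(r)=q$.* Suppose first that $\theta(p,q,r)=r$. Make $r$ a leaf. Join $p$ to $q$ by a path that passes through a siding and then through a launcher pointing toward $q$. The search first enters $x$ by $q$.

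- If $\sigma(q)=p$, it leaves by $p$, enters by $q$, and moves to the unvisited port $r$.
- If $\sigma(q)=r$, it leaves and returns by $r$, leaves by $p$, and enters by $q$. The state $(r,p,q)$ is regular by Case 2, so it moves to $r$.

Either way, it returns in state $(p,q,r)$ and alternates between $x$ and $r$ forever. The siding is crossed only once, a contradiction.

Thus every irregular state falls under Case 3, and in such a state $R$ chooses the middle port. In particular, $\theta(p,q,r)=q$.

Now attach a reflector to $p$, and join $q$ to $r$ by a path containing a launcher that points toward $r$. The search enters $x$ by $r$, leaves by $q$, enters by $r$, and then leaves and returns by the unvisited port $p$. The state is $(q,r,p)$. If it were regular, the search would leave by $q$, enter by $r$ in state $(p,q,r)$, and circle forever after a single call of the reflector. So $(q,r,p)$ is irregular. Applying the same argument to this state shows that $(r,p,q)$ is irregular too.

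These three states all fall under Case 3. Hence $\sigma$ is the cycle $p\to r\to q\to p$, and in each of them $R$ chooses the image under $\sigma$ of the newest port. The other three states, $(p,r,q)$, $(r,q,p)$ and $(q,p,r)$, are regular by Case 1. In them the oldest port is again the image of the newest. The star is turning. □

**Lemma 6.** *Any two turning stars have a solution in common.*

**Proof:** Suppose that two turning stars, with centers $x$ and $x'$, are disjoint. Name their ports so that their permutations are $p\to q\to r\to p$ and $p'\to q'\to r'\to p'$. Add the edges $qp'$ and $rr'$. Join $q'$ to $p$ by a path that passes through a siding and then through a launcher pointing toward $p$.

The search runs through $p\,x\,q\,p'\,x'\,q'$, crosses the siding, and enters $x$ by $p$ again. It must then take the unvisited port $r$, followed by $r'$. All six ports have now been visited. Since both stars are turning, the search repeats $x'\,p'\,q\,x\,r\,r'$ forever. The siding is crossed only once, a contradiction. □

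We can now prove the principal result.

**Theorem 3.** *Let $R$ be a convergent recency rule. There is a set $F\subset U$ of at most four solutions with the following property. For every set $E\subset U-F$ of $n\ge33$ solutions and every $z\in E$, there is a planar instance on $E$, with at most three neighbors per solution, on which $R$ needs more than*

$$2^{\lfloor (n-26)/7\rfloor}$$

*iterations to reach $z$. In particular, $z$ may be the unique optimum of $E$.*

**Proof:** Let $F$ consist of the four solutions of a turning star, or be empty if there is none. By Lemmas 5 and 6, all states of every star disjoint from $F$ are regular. Together with Lemma 4, this shows that the walk of $R$ on any instance on $E$ of maximum degree three is an execution of the CTS algorithm.

Put $k=\lfloor (n-26)/7\rfloor$. From $E-\{z\}$, form an initial solution $x^1$, a chain of length $k$, and three reflectors. This uses $7k+25$ solutions. Join $x^1$ to the first vertex $s$ of the chain and to the port $p_1$ of the first reflector. Join the port $r_2$ of each of the first two reflectors to the port $p_1$ of the next. Attach the remaining solutions, including $z$, as a path at the port $r_2$ of the third. The graph is planar and has maximum degree three.

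The first call of a reflector is (1). By Steps 1 and 2, every later call is

$$p_1\,y_1\,q_1\,p_2\,y_2\,r_2\ \cdots\ r_2\,y_2\,q_2\,r_1\,y_1\,p_1,$$

where the dots represent one call of its output. So the $j$th call of the output occurs during call $j+1$ of the reflector. Consequently, $z$ is not reached before the fourth call of the first reflector begins.

By Lemma 4 applied at $x^1$, calls of this reflector alternate with calls of the chain. The chain has therefore been called three times before $z$ is reached, and Lemma 3 applies. □

## 5. Worst case of the CTS algorithm

We now assume only A2, unless A1 is mentioned. Fix an execution and a solution $b$.

A *piece* is a nonempty block of consecutive terms of the execution whose set $S$ of solutions is not all of $E$. A solution $x\in S$ is *inner* for the piece if $N(x)\subseteq S$, and *outer* otherwise. By A2, every piece has an outer solution. Shortening a piece creates no new inner solutions.

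Within a piece, a move from an outer solution leads to a solution that has not yet occurred in the piece. This is clear for Step 2. In Step 1, some neighbor was last visited before the piece began, and the chosen neighbor is at least as old.

For $m\ge-1$, let $f(m)$ be the least positive integer that bounds the number of occurrences of $b$ in every piece with at most $m$ inner solutions. The preceding observation gives $f(-1)=f(0)=1$.

**Lemma 7.** *For $m\ge1$:*

i) $f(m)\le f(m-1)+f(m-2)$.

ii) *If A1 holds, then* $f(m)\le\max\{f(m-1)+1,\ 2f(m-2)\}$.

**Proof:** Take a piece with at most $m$ inner solutions in which $b$ occurs at least twice. Shorten it so that it begins and ends with $b$, and let $I$ be its set of inner solutions. An outer solution occurs at some position other than the last. Cut the piece just after the last such position, into parts $P$ and $Q$.

The first term $w$ of $Q$ does not occur in $P$. Thus $w\neq b$, so $w$ is not the last term, and $w\in I$ by the choice of the cut. It follows that $P$ has at most $m-1$ inner solutions. If $b$ occurs only once in $Q$, the total count is at most $f(m-1)+1$, which satisfies both bounds. Otherwise $b\in I$, and all solutions of $Q$ belong to $I$. Assume this from now on.

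i) Let $Q'$ be the part of $Q$ that starts at its first occurrence of $b$. If $w$ does not occur in $Q'$, then $Q'$ has at most $m-1$ solutions, and at most $m-2$ of them are inner for $Q'$. The count is at most $f(m-1)+f(m-2)$.

If $w$ occurs in $Q'$, it is preceded there by some $y\in I-\{w\}$. Since $w\in N(y)$, neither $w$ nor $y$ is inner for $P$. So $P$ has at most $m-2$ inner solutions, while $Q$ has at most $m-1$. The same bound follows.

ii) Let $y\in I-\{w\}$ be the second term of $Q$. By A1, $w\in N(y)$, so $P$ has at most $m-2$ inner solutions.

The last term $u$ of $P$ is not in $I$, so it does not occur in $Q$. By A1, $u\in N(w)$, so $w$ is outer for $Q$. Moreover, $P$ leads from $b$, which occurs in $Q$, to $u$, which does not. Hence $P$ contains a solution that is outer for $Q$, and this solution differs from $w$. Thus $Q$ also has at most $m-2$ inner solutions, and the count is at most $2f(m-2)$. □

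**Lemma 8.** *For every $k\ge0$ there is a structure satisfying A1 and A2, with $5k+2$ solutions, on which some execution has running time greater than $2^k$.*

**Proof:** Start with a vertex $p_0$. For $j=1,\dots,k$, add five vertices $a_j,b_j,y_j,p_j,q_j$ and the paths

$$a_j\,p_{j-1}\,b_j,\qquad a_j\,y_j\,b_j,\qquad a_j\,p_j\,q_j\,b_j .$$

Attach a leaf $z$ to $p_k$. Define walks by $W_0=p_0$ and

$$W_j=p_j\,a_j\,W_{j-1}\,b_j\,y_j\,a_j\,p_j\,q_j\,b_j\,W_{j-1}\,a_j\,y_j\,b_j\,q_j\,p_j .$$

The walk $W_k$ has at least $2^k$ terms and avoids $z$. We check that each of its moves goes to an unvisited neighbor or obeys Step 1.

The vertices $y_j$ and $q_j$ have degree two and are crossed without turning back. Ignoring immediate repetitions, the neighbors of $a_j$ are visited in the cyclic order $p_j,p_{j-1},y_j$, and those of $b_j$ in the cyclic order $p_{j-1},y_j,q_j$. Each move from $a_j$ or $b_j$ goes to the next neighbor in this order, which is unvisited or oldest.

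It remains to consider $p_j$. In the first copy of $W_j$, its moves to $a_j$ and $q_j$ reach unvisited vertices. Between two consecutive copies, both $a_{j+1}$ and $b_{j+1}$ are visited. So each later copy begins with $a_j$ and $q_j$ as the two oldest neighbors of $p_j$, in that order. Finally, for $j<k$, each copy is entered from one of $a_{j+1},b_{j+1}$ and left by the other, which is then unvisited or oldest. □

Let $T(n)$ be the largest running time on $n$ solutions under A2. Let $T_{\rm sym}(n)$ be the largest under A1 and A2.

**Theorem 4.** *Let $\varphi=(1+\sqrt5)/2$. For $n\ge4$,*

$$2^{\lfloor (n-2)/5\rfloor}\le T_{\rm sym}(n)\le 2n\,2^{n/2}
\qquad\text{and}\qquad
3^{\lfloor (n-1)/3\rfloor}\le T(n)\le n\,\varphi^{\,n-1}.$$

**Proof:** By induction, Lemma 7 gives $f(m)\le\varphi^{m+1}$ in general and $f(m)\le3\cdot2^{m/2}$ under A1. The terms preceding the first visit to the last new solution form a piece with $n-1$ solutions, at most $n-2$ of them inner. Summing over $b$ and adding one gives the upper bounds.

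The first lower bound follows from Lemma 8, after attaching any extra solutions as a path at $z$.

For the second, we use a ternary form of the known counter examples for directed graphs (cf. Glover and Hanafi, 2002; Malpani et al., 2005). Let $k=\lfloor (n-1)/3\rfloor$ and, for $i=1,\dots,k$, put

$$N(v_i)=\{a_i,b_i,v_{i+1}\},\qquad N(a_i)=N(b_i)=N(v_{k+1})=\{v_1\}.$$

Insert any extra solutions on the arc from $v_{k+1}$ to $v_1$. Start at $v_1$, and in Step 2 select $a_i,b_i,v_{i+1}$ in that order. These three solutions can be entered only from $v_i$, so Step 1 continues to serve them cyclically. Hence $v_1$ is visited $3^k$ times before $v_{k+1}$ is reached. □

Since $\sqrt2<3^{1/3}$, hypothesis A1 strictly lowers the exponential growth rate of the worst case, although it is not needed for convergence.

## 6. Conclusion

The exponential worst case of the CTS algorithm cannot be removed by a better selection criterion, even one that knows the whole graph. Nor can it be removed by another deterministic rule that prefers unvisited neighbors and remembers only the order of the neighbors' last visits. On graphs of maximum degree three that avoid at most four exceptional solutions, convergence forces such a rule to use Glover's default.

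The restriction on the memory matters. If the order of *first* visits is kept instead, depth-first search explores a symmetric connected structure in fewer than $2n$ iterations. See Glover and Hanafi (2002) for tree searches based on tabu memory.

Theorem 3 does not cover rules that use randomization or the numerical ages of the neighbors, or that may decline an unvisited neighbor. Our lower bounds use specially constructed neighborhoods, and make no claim about standard ones such as the hypercube. The exact growth rates in Theorem 4 also remain open. They lie between $2^{1/5}$ and $2^{1/2}$ with symmetry, and between $3^{1/3}$ and $\varphi$ without it.
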